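\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\loo}{\mathrm{loo}}

\title{Accuracy of Approximate Leave-One-Out for Support Vector Machines and Other Nonsmooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leave-one-out (LOO) cross-validation estimates test error well in high dimensions, but it needs one training run per instance.
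For the support vector machine (SVM), a formula that approximates all LOO predictions from a single run has been in use since about 2000. It is known as the \emph{span rule}, or \emph{approximate leave-one-out (ALO)}.
Its classical justification assumes that deleting an instance changes the status of no other instance.
Recent high-dimensional guarantees for ALO allow nonsmooth penalties, but they need a differentiable loss and so exclude the SVM.
We prove that the formula is accurate for every convex piecewise linear loss with an $L_2$ penalty.
With $n$ instances and concentrated, not necessarily Gaussian, features, the expected error of each approximate LOO prediction is $O(\sqrt{\log n/n})$ when test residuals have a bounded Lipschitz density. It is $O((\log n/n)^{1/3})$ when the density is only bounded.
The resulting estimates of test loss and of misclassification rate converge at the same rates.
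The results cover the offset-free linear SVM with dimension proportional to $n$, as well as quantile regression and support vector regression.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the estimation of the test error of a model trained with a nonsmooth loss, such as the hinge, absolute or quantile loss.
When the number of features is comparable to the number $n$ of instances, the training error is biased. So is cross-validation with a few folds, because it changes the ratio of instances to features.
Leave-one-out (LOO) cross-validation avoids both biases at the price of $n$ training runs.

A standard shortcut is to extrapolate from the model trained on all the data.
For the support vector machine (SVM), one lowers the margin of instance $i$ by an amount proportional to the product of two numbers. The first is its dual variable. The second is its squared distance from the span of the other instances lying exactly on the margin.
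Versions of this formula are due to Vapnik and Chapelle \cite{VC00}, who called it the span rule, and to Opper and Winther \cite{OW00}.
It became a common tool for model selection \cite{CVBM02}.
Wang et al.\ \cite{Wang18} derived it for general nonsmooth losses as a case of approximate leave-one-out (ALO), and found it accurate in high-dimensional experiments.

The formula is exact if no other instance enters or leaves the margin while instance $i$ is removed.
There is no reason to expect this in high dimensions. Heuristically, one deletion moves each other margin by about $n^{-1/2}$, so about $\sqrt n$ instances should change status.
The proofs for smooth losses do not apply either, because they control the curvature of the loss, which here is zero or infinite.

We prove that the formula is nevertheless accurate.
The main step identifies a small set that, with high probability, contains every instance whose status changes. This set is defined \emph{without looking at the deleted instance}.
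All changes of the span then occur inside a low-dimensional subspace that is independent of the deleted instance, and that instance has only a small component there.

\subsection{Related works and our contributions}

Rahnama Rad and Maleki \cite{RM20} proved the accuracy of ALO in high dimensions for smooth losses and penalties.
Auddy et al.\ \cite{Auddy24} treated $L_1$ regularization. The plan of bounding the ALO error through the number of changes in an active set comes from their work.
Lin et al.\ \cite{Lin26} study blockwise nonsmooth regularizers.
Bellec \cite{Bellec25,Bellec26} allows general convex penalties, for losses with a bounded Lipschitz derivative.
In this line of work the nonsmooth part of the problem is the penalty.
Tan and Bellec \cite{TB26} study a related question, the estimation of generalization error for primal--dual algorithms in nonsmooth regression.

To our knowledge, ours is the first proof that ALO is accurate for a nondifferentiable loss in the high-dimensional regime.
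For the models of Section~\ref{sec:examples}, all hypotheses concern the data distribution. We assume nothing about the stability of the support vectors, the conditioning of their Gram matrix, or the uniqueness of the dual solution.

We use several known ideas.
Removing an instance by moving its dual variable continuously to zero is the decremental method of Cauwenberghs and Poggio \cite{CP00}.
Certifying in advance that most instances keep their status is the idea of safe screening \cite{EVR12,OST13}.
Enclosing a family of perturbed solutions in one ball by strong convexity, as in Lemma~\ref{lm:basic}(a), is used for deleted instances in \cite{OST15} and for uncertain inputs in \cite{HTST18}.
In our regime this ball locates each residual only up to a constant. We obtain finer resolution from a leave-two-out argument in the style of \cite{EK13}, combined with a bound on the total motion of the residuals.
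The passage from LOO to test error is a standard stability argument \cite{BE02,FV18}.

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$.
Features lie in a separable real Hilbert space $\cH$, for example $\RR^p$.
We write $|A|$ for the cardinality of an index set and for the length of an interval.
The letters $C,c$ denote positive constants that may change between occurrences. They depend only on the loss $\ell$, the penalty parameter $\lambda$ and the constant $K$ in the assumptions.

\section{Problem Setup and Technical Preliminaries}

\subsection{Problem Setup}

Let $(x_i,b_i)$, $i\in[n]$, $n\ge3$, be independent copies of a random pair $(x,b)\in\cH\times\RR$.
The \emph{residual} of instance $i$ is $r_i(w)=\ip{x_i}{w}-b_i$.
For a fixed $\lambda>0$, the trained model is
\begin{align}\label{eq:erm}
\hat w=\argmin_{w\in\cH}\ \sum_{i\in[n]}\ell(r_i(w))+\frac\lambda2\|w\|^2 .
\end{align}
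The loss $\ell:\RR\to\RR$ is convex and piecewise linear, with \emph{kinks} $\kappa_1<\dots<\kappa_m$.
The kinks divide $\RR$ into closed intervals $I_0,\dots,I_m$, on which $\ell$ has slopes $a_0<\dots<a_m$.
We put $L=\max_k|a_k|$ and $T=[-L,L]$.
Table~\ref{tb:losses} lists the usual cases.

\begin{table}[t]
\caption{Learning problems of the form \eqref{eq:erm}, for a feature vector $z$ and a label $y$.}
\label{tb:losses}
\begin{center}
\begin{tabular}{lccc}
\hline
Method & $(x,b)$ & $\ell(r)$ & Kinks\\
\hline
SVM & $(yz,1)$ & $\max\{-r,0\}$ & $0$\\
Least absolute deviations & $(z,y)$ & $|r|$ & $0$\\
Quantile regression & $(z,y)$ & $\max\{(1-\tau)r,-\tau r\}$ & $0$\\
Support vector regression & $(z,y)$ & $\max\{|r|-\nu,0\}$ & $\pm\nu$\\
\hline
\end{tabular}
\end{center}
\end{table}

A \emph{dual solution} is a vector $\hat\alpha$ with $\hat\alpha_i\in\partial\ell(r_i(\hat w))$ and $\lambda\hat w+\sum_i\hat\alpha_ix_i=0$.
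If there are several, any one may be used.
Let $\hat V$ be the set of instances whose residual at $\hat w$ is a kink.

Let $w^{-i}$ be the model trained without instance $i$, and let $r_i^{\loo}=r_i(w^{-i})$.
The ALO approximation of $r_i^{\loo}$ is
\begin{align}\label{eq:alo}
\tilde r_i=r_i(\hat w)+\frac{\hat\alpha_i}{\lambda}\,
\dist\bigl(x_i,\ \spn\{x_j: j\in\hat V\setminus\{i\}\}\bigr)^2 .
\end{align}
If the Gram matrix of the instances in $\hat V$ is invertible, one factorization of it gives all $n$ distances.

For a test function $\varphi:\RR\to\RR$, define
\begin{gather*}
\mathrm{ALO}_\varphi=\frac1n\sum_i\varphi(\tilde r_i),\qquad
\mathrm{LOO}_\varphi=\frac1n\sum_i\varphi(r_i^{\loo}),\\
\Err_\varphi(w)=\EE\,\varphi(\ip xw-b).
\end{gather*}
The last expectation is over a fresh instance, with $w$ fixed.
For the SVM, $\varphi(r)=\mathbf 1\{r\le-1\}$ gives the misclassification rate.

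We make two assumptions, with a constant $K\ge1$.

\begin{assumption}[Concentrated features]\label{as:conc}
We have $\EE\|x\|\le K$ and $\|\EE x\|\le K/\sqrt n$. For every $1$-Lipschitz $f:\cH\to\RR$ and every $s\ge0$,
\[
\PP(|f(x)-\EE f(x)|\ge s)\le2\exp(-ns^2/K^2).
\]
\end{assumption}

This is the usual scaling in the ALO literature.
It holds for $x\sim N(0,\Sigma/n)$ in $\RR^p$ when $\|\Sigma\|$ and $p/n$ are bounded, and for centered Lipschitz images of such a vector.

\begin{assumption}[Residual density]\label{as:dens}
There is a Borel set $\cW\subseteq\cH$ with two properties.
\begin{enumerate}
\item[(i)] For every $w\in\cW$, the variable $\ip xw-b$ has a density bounded by $K$.
\item[(ii)] The models trained on $n-1$ and on $n-2$ instances each lie in $\cW$ with probability at least $1-K/n$.
\end{enumerate}
The \emph{strong form} of the assumption also requires the densities in (i) to be $K$-Lipschitz.
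\end{assumption}

Section~\ref{sec:examples} derives Assumption~\ref{as:dens} from conditions on the data alone.
Our rate is
\[
\delta_n=\begin{cases}
(\log n/n)^{1/2}&\text{under the strong form},\\
(\log n/n)^{1/3}&\text{otherwise}.
\end{cases}
\]

\subsection{Technical Preliminaries for Convex Analysis}

For $S\subseteq[n]$ and $u\in\cH$, let
\[
W_S(u)=\argmin_{w}\ \sum_{j\notin S}\ell(r_j(w))+\frac\lambda2\|w\|^2+\ip uw .
\]
We abbreviate $W_{\{i\}}$ and $W_{\{i,j\}}$ to $W_i$ and $W_{ij}$.
A point $w$ equals $W_S(u)$ if and only if there are multipliers $\alpha_j$ with
\begin{align}\label{eq:kkt}
\alpha_j\in\partial\ell(r_j(w))\quad(j\notin S),\qquad
\lambda w+u+\sum_{j\notin S}\alpha_jx_j=0 .
\end{align}
All multipliers lie in $T$. The next two lemmas are deterministic and standard.

\begin{lemma}\label{lm:basic}
Let $j\notin S$.
\begin{enumerate}
\item[(a)] $\|W_S(u)-W_S(u')\|\le\|u-u'\|/\lambda$.
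\item[(b)] If $\alpha$ is a multiplier vector for $W_S(u)$, then $W_S(u)=W_{S\cup\{j\}}(u+\alpha_jx_j)$.
\item[(c)] If $w=W_{S\cup\{j\}}(u+ax_j)$ and $a\in\partial\ell(r_j(w))$, then $w=W_S(u)$.
\end{enumerate}
\end{lemma}

The \emph{deletion path} of instance $i$ is $w_i(t)=W_i(tx_i)$, $t\in T$.
It satisfies $w_i(0)=w^{-i}$ and, by Lemma~\ref{lm:basic}(b), $w_i(\hat\alpha_i)=\hat w$.
Let $V_i(t)$ be the set of $j\ne i$ for which $r_j(w_i(t))$ is a kink.
Let $\Pi_i(t)$ be the orthogonal projector onto the orthogonal complement of $\spn\{x_j:j\in V_i(t)\}$.

\begin{lemma}\label{lm:path}
For almost every $t\in T$ we have $w_i'(t)=-\Pi_i(t)x_i/\lambda$. Consequently,
\begin{align}\label{eq:exact}
r_i^{\loo}-\tilde r_i=\frac1\lambda\int_0^{\hat\alpha_i}
\Bigl(\|\Pi_i(t)x_i\|^2-\|\Pi_i(\hat\alpha_i)x_i\|^2\Bigr)\,dt .
\end{align}
\end{lemma}

\section{Main Results}\label{sec:main}

Assumptions~\ref{as:conc} and \ref{as:dens} are in force throughout this section. The proofs are in Appendix~\ref{sec:proofs}.
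Let $\cD^{-i}$ denote the data without instance $i$, and $\cD^{-ij}$ the data without instances $i$ and $j$.
We bound \eqref{eq:exact} in two steps.

\medskip
\noindent{\bf step 1}. From $\cD^{-i}$ alone, construct a small set $N_i$ outside which $V_i(t)$ does not change.

\medskip
\noindent{\bf step 2}. Use the independence of $N_i$ and instance $i$ to bound the error.

\medskip
\noindent
The set $N_i$ is used only in the analysis. It is not needed to compute \eqref{eq:alo}.

\subsection{Step 1}

Fix $i$. For $j\ne i$ and $0\le k\le m$, hold the multiplier of instance $j$ at the slope $a_k$, and define the \emph{frozen residual}
\[
\rho_{jk}(t)=r_j\bigl(W_{ij}(tx_i+a_kx_j)\bigr).
\]
Instance $j$ can move between a kink and the interior of $I_k$ only when $\rho_{jk}(t)$ is an endpoint of $I_k$.

We approximate $\rho_{jk}$ by a function that does not involve instance $i$.
Put $R=2K$, and let $\bar v$ be the projection of $v\in\cH$ onto the ball of radius $R$ about the origin. Define
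\begin{align*}
Z_j&=r_j(W_{ij}(0)),\\
h_{jk}(t)&=\ip{\bar x_j}{W_{ij}(t\bar x_i+a_k\bar x_j)-W_{ij}(0)},\\
g_{jk}(t)&=\EE[\,h_{jk}(t)\mid\cD^{-ij}\,],\\
J_{jk}&=\{Z_j+g_{jk}(t):t\in T\}.
\end{align*}
The function $g_{jk}$ is Lipschitz, so $J_{jk}$ is a compact interval. It is determined by $\cD^{-i}$.
Let $\varepsilon=C_0\sqrt{\log n/n}$, where $C_0=C_0(K,\lambda,\ell)$ is sufficiently large, and set
\begin{align}\label{eq:N}
N_i=\bigl\{j\ne i:\ \dist(\kappa,J_{jk})\le\varepsilon
\text{ for some $k$ and some finite endpoint $\kappa$ of $I_k$}\bigr\}.
\end{align}

The first theorem says that $N_i$ captures all changes along the path.

\begin{theorem}\label{th:safe}
With probability at least $1-C/n^2$,
\[
V_i(0)\setminus N_i\ \subseteq\ V_i(t)\ \subseteq\ V_i(0)\cup N_i
\qquad\text{for all }t\in T .
\]
\end{theorem}

The second says that $N_i$ is small.

\begin{theorem}\label{th:size}
$\EE|N_i|\le Cn\delta_n$.
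\end{theorem}

Concentration alone does not give Theorem~\ref{th:size}, because it says nothing about the length of $J_{jk}$.
We use instead that the part of $J_{jk}$ inside $I_k$ is, up to $\varepsilon$ at each end, actually traversed by the residual of instance $j$.
The squared distances traversed by all the residuals have a sum of constant order, and by symmetry each instance receives a share of order $1/n$.
A one-dimensional inequality (Lemma~\ref{lm:density}) turns this into a bound on the probability that $J_{jk}$ reaches a kink.

\subsection{Step 2}

By Theorem~\ref{th:safe}, every $\Pi_i(t)$ lies between two projectors that are independent of $x_i$ and whose ranks differ on a subspace of dimension at most $|N_i|$.
This gives our main result.

\begin{theorem}\label{th:main}
For each $i$, with probability at least $1-C/n^2$,
\[
|\tilde r_i-r_i^{\loo}|\le B_i:=C\,\frac{|N_i|+\log n}{n}.
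\]
Moreover, $\EE|\tilde r_i-r_i^{\loo}|\le C\delta_n$.
\end{theorem}

The bound $B_i$ is independent of instance $i$. For this reason the rate also holds for discontinuous criteria such as the misclassification rate.

\begin{corollary}\label{co:risk}
Let $\varphi$ be the indicator of a half-line, or a $1$-Lipschitz function. Then
\[
\EE|\mathrm{ALO}_\varphi-\mathrm{LOO}_\varphi|\le C\delta_n
\qquad\text{and}\qquad
\EE|\mathrm{ALO}_\varphi-\Err_\varphi(\hat w)|\le C\delta_n .
\]
For the second inequality with Lipschitz $\varphi$, we also assume $\EE b^2\le K^2$.
\end{corollary}

\section{Examples}\label{sec:examples}

\paragraph{Regression}
Let $x$ satisfy Assumption~\ref{as:conc}. Suppose that the conditional density of $b$ given $x$ is bounded by $K$.
Averaging over $x$ shows that Assumption~\ref{as:dens} holds with $\cW=\cH$. The strong form holds if the conditional density is also $K$-Lipschitz.
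This includes $b=F(x)+\text{noise}$, with arbitrary measurable $F$ and independent Gaussian, Laplace or Student noise of fixed scale.
The space $\cH$ may be infinite-dimensional. For example, $x$ may be the centered feature vector of a Gaussian kernel of fixed bandwidth, applied to an input $N(0,\Sigma/n)$ with $\|\Sigma\|$ and $p/n$ bounded, since that feature map is Lipschitz.

\paragraph{Classification}
For the SVM we have $b=1$, so the residual density must come from the features.
The next two propositions are proved in Appendix~\ref{sec:verify}.

\begin{proposition}\label{pr:svm}
Consider the SVM. Suppose that $x=yz$ satisfies Assumption~\ref{as:conc} and $\EE\|x\|^2\ge1/K$.
Suppose also that $\sqrt n\ip xu$ has a density bounded by $K$ for every unit vector $u$.
Then Assumption~\ref{as:dens} holds with a constant depending only on $K$ and $\lambda$.
If these densities are $K$-Lipschitz, the strong form holds.
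\end{proposition}

\begin{proposition}\label{pr:gauss}
Consider the SVM in $\RR^p$. Let $p/n$ and the eigenvalues of $\Sigma$ lie in $[1/K,K]$.
Theorem~\ref{th:main} and Corollary~\ref{co:risk} hold in each of the following models.
\begin{enumerate}
\item[(a)] Given $y$, $z\sim N(y\mu/\sqrt n,\Sigma/n)$, where $\|\mu\|\le K$. Here $\delta_n=(\log n/n)^{1/2}$.
\item[(b)] $z\sim N(0,\Sigma/n)$, and $\eta(z)=\PP(y=1\mid z)$ is $K\sqrt n$-Lipschitz. Here $\delta_n=(\log n/n)^{1/2}$.
\item[(c)] $z\sim N(0,\Sigma/n)$, and $\eta$ is arbitrary. Here $\delta_n=(\log n/n)^{1/3}$.
\end{enumerate}
\end{proposition}

Case (b) contains logistic and probit models of bounded signal strength. Case (c) contains noiseless labels.

\paragraph{Failure without concentration}
A covariance bound cannot replace the concentration in Assumption~\ref{as:conc}.
Let $x$ be uniform on the $2n$ signed coordinate vectors of $\RR^n$, so that $\|x\|=1$, $\EE x=0$ and $\EE xx^\top=I/n$.
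Take an independent $b\sim N(0,1)$, $\ell(r)=|r|$ and $\lambda=1$.
The problem separates over coordinates, and the signs can be absorbed into the labels.

With probability $(1-1/n)^{n-1}\ge1/e$, exactly one other instance $j$ uses the coordinate of instance $i$.
With a further constant probability, $b_i>2$ and $3/2<b_j<2$.
That coordinate of $\hat w$ then equals $b_j$, while that of $w^{-i}$ equals $1$.
Since $j\in\hat V$, the distance in \eqref{eq:alo} is zero, and $|\tilde r_i-r_i^{\loo}|=b_j-1>1/2$.

\section{Conclusion}

We proved that the single-run LOO formula for the SVM, and for every convex piecewise linear loss with an $L_2$ penalty, is accurate in high dimensions.
Under a Lipschitz density condition it estimates the test error at the rate $n^{-1/2}$, up to a factor $\sqrt{\log n}$.
Our results are for fixed $\lambda>0$. They do not cover an unpenalized offset or an additional nonsmooth penalty, and we do not claim that $\delta_n$ is the exact order of the difference between ALO and LOO.

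\clearpage
\appendix
\section*{Appendix}
\section{Proofs}\label{sec:proofs}

We begin with two auxiliary lemmas.
Let $X:\cH\to\RR^n$ be the map $w\mapsto(\ip{x_j}{w})_{j\in[n]}$, and let $\|X\|$ be its operator norm.

\begin{lemma}\label{lm:norms}
Under Assumption~\ref{as:conc} the following hold.
\begin{enumerate}
\item[(a)] For fixed $v$, $\EE\ip xv^2\le C\|v\|^2/n$. If $\|v\|\le LR/\lambda$, then $\PP(|\ip xv|>\varepsilon)\le n^{-2}$.
\item[(b)] $\PP(\|x\|>R)\le2e^{-n}$ and $(\EE\|x\|^{2n})^{1/(2n)}\le C$.
\item[(c)] $(\EE\|X\|^{2n})^{1/(2n)}\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) and (b), apply Assumption~\ref{as:conc} to linear functionals and to the norm, integrate the tails, and take $C_0$ large.

For (c) we use the decoupling argument of \cite{Ver12}.
Let $\Gamma$ be the Gram matrix of $x_1,\dots,x_n$, so that $\|\Gamma\|=\|X\|^2$.
For $S\subseteq[n]$, obtain $\Gamma^S$ from $\Gamma$ by setting the entries outside $S\times S^c$ to zero.
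The off-diagonal part of $\Gamma$ is four times the average of $\Gamma^S$ over all $S$.

Fix $S$ and condition on $(x_j)_{j\notin S}$. Let $\sigma\le\|X\|$ be the operator norm of $X$ restricted to these instances.
For unit vectors $u,v\in\RR^n$,
\[
u^\top\Gamma^Sv=\sum_{j\in S}u_j\ip{x_j}{q},
\qquad q=\sum_{j\notin S}v_jx_j,\quad\|q\|\le\sigma .
\]
This sum has independent terms. Its mean is at most $K\sigma$ in absolute value, and its centered version is sub-Gaussian with variance proxy $C\sigma^2/n$.
A union bound over two $1/4$-nets of size at most $9^n$ gives, conditionally,
\[
\PP\bigl(\|\Gamma^S\|>C\sigma(1+s)\bigr)\le2e^{-ns^2}\qquad(s\ge0).
\]
Hence the conditional $L^n$ norm of $\|\Gamma^S\|$ is at most $C\sigma$.

By (b), the $L^n$ norm of $\max_j\|x_j\|^2$ is at most $C$.
The finite number $Y=(\EE\|X\|^{2n})^{1/(2n)}$ therefore satisfies $Y^2\le C+CY$, so $Y\le C$.
\end{proof}

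\begin{lemma}\label{lm:density}
Let $0<d\le1$ and $\Delta\ge0$, and put
\[
\psi(u)=\min\{u,\Delta,d\}\cdot\mathbf 1\{0\le u\le\max\{\Delta,d\}\}.
\]
Let $f\le K$ be a probability density, and let $q=\int_0^\Delta f$ and $H=\int\psi^2f$.
Then $q\le C'H^{1/3}$. If $f$ is also $K$-Lipschitz, then $q\le C'H^{1/2}$.
Here $C'$ depends only on $K$ and $d$.
\end{lemma}

\begin{proof}
We have $H\le1$. If $H=0$ then $q=0$, so assume $H>0$. Then $\Delta>0$.
For $0<s\le d$, we have $\psi\ge s$ on the possibly empty interval $[s,\Delta]$. Hence
\begin{align}\label{eq:split}
q\le\int_0^{\min\{s,\Delta\}}f+\frac H{s^2}.
\end{align}
Taking $s=dH^{1/3}$ gives $q\le(K+d^{-2})H^{1/3}$.

Now let $f$ be $K$-Lipschitz. Take $0<s\le d/2$ and put $\theta=\min\{s,\Delta\}$.
On $[s,2s]$ we have $\psi\ge\theta$, so $f\le H/(\theta^2s)$ at some point of this interval.
Thus $f\le H/(\theta^2s)+2Ks$ on $[0,s]$.
Since $\theta\le s$, \eqref{eq:split} gives
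\[
q\le\frac{2H}{\theta s}+2K\theta s .
\]
As $s$ ranges over $(0,d/2]$, the product $\theta s$ takes every value in $(0,s_*]$, where $s_*=(d/2)\min\{d/2,\Delta\}$.
If $\sqrt H\le s_*$, choose $\theta s=\sqrt H$ to get $q\le(2+2K)\sqrt H$.
Otherwise,
\[
q\le\min\{1,K\Delta\}\le\max\{2/d,K\}\,\min\{d/2,\Delta\}
\le\frac2d\max\{2/d,K\}\sqrt H .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:basic}]
Let $(w,\alpha)$ and $(w',\alpha')$ satisfy \eqref{eq:kkt} for $u$ and $u'$.
Subtract the two equations and take the inner product with $w-w'$:
\[
\lambda\|w-w'\|^2+\ip{u-u'}{w-w'}+\sum_{j\notin S}(\alpha_j-\alpha'_j)(r_j(w)-r_j(w'))=0 .
\]
The sum is nonnegative because $\partial\ell$ is monotone. This proves (a).
Parts (b) and (c) follow by moving the term of instance $j$ in \eqref{eq:kkt} into or out of $u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:path}]
The path is Lipschitz and lies in the span of $x_1,\dots,x_n$, so it is differentiable almost everywhere.
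Assign to each $t$ the pattern that records, for each $j\ne i$, the kink or the open piece containing $r_j(w_i(t))$.
There are finitely many patterns.

Let $t$ and $t'$ have the same pattern. Put $v=w_i(t')-w_i(t)$ and $E=\spn\{x_j:j\in V_i(t)\}$.
The residuals indexed by $V_i(t)$ agree at $t$ and $t'$, so $v\perp E$.
The multipliers outside $V_i(t)$ agree, so \eqref{eq:kkt} gives $\lambda v+(t'-t)x_i\in E$.
Hence $v=-(t'-t)\Pi_i(t)x_i/\lambda$.

All but countably many $t$ are limits of other points with the same pattern. This proves the formula for $w_i'(t)$.
Integrating it gives
\[
r_i^{\loo}=r_i(\hat w)+\frac1\lambda\int_0^{\hat\alpha_i}\|\Pi_i(t)x_i\|^2\,dt .
\]
Since $V_i(\hat\alpha_i)=\hat V\setminus\{i\}$, the squared distance in \eqref{eq:alo} equals $\|\Pi_i(\hat\alpha_i)x_i\|^2$. This gives \eqref{eq:exact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:safe}]
Write $e_j(t)=r_j(w_i(t))$. The functions $e_j$ and $\rho_{jk}$ are continuous.
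Parts (c) and (b) of Lemma~\ref{lm:basic} give, respectively,
\begin{align}
\rho_{jk}(t)\in I_k\ &\Longrightarrow\ e_j(t)=\rho_{jk}(t),\label{eq:freeze1}\\
e_j(t)\in\mathrm{int}\,I_k\ &\Longrightarrow\ e_j(t)=\rho_{jk}(t).\label{eq:freeze2}
\end{align}

\emph{Concentration.}
Condition on $\cD^{-ij}$, which fixes the map $W_{ij}$.
By Lemma~\ref{lm:basic}(a), $h_{jk}(t)$ is $(3LR/\lambda)$-Lipschitz in each of $x_i$ and $x_j$.
Also, $h_{jk}$ and $g_{jk}$ are $(R^2/\lambda)$-Lipschitz in $t$.
Apply Assumption~\ref{as:conc} first in $x_i$ with $x_j$ fixed, and then in $x_j$ to the average over $x_i$.
For fixed $t$ and large $C_0$ we obtain
\[
\PP\bigl(|h_{jk}(t)-g_{jk}(t)|>\varepsilon/2\bigr)\le4e^{-cn\varepsilon^2}\le4n^{-4}.
\]
Take a union bound over $j$, $k$ and a grid of $T$ with spacing at most $1/n$.
Passing from the grid to all of $T$ costs at most $2R^2/(\lambda n)\le\varepsilon/2$.

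By Lemma~\ref{lm:norms}(b), all feature vectors have norm at most $R$, except with probability $2ne^{-n}$.
When they do, $\rho_{jk}=Z_j+h_{jk}$.
Hence the event
\begin{align}\label{eq:A}
A=\bigl\{\,|\rho_{jk}(t)-Z_j-g_{jk}(t)|\le\varepsilon
\text{ for all }j\ne i,\ 0\le k\le m,\ t\in T\,\bigr\}
\end{align}
has probability at least $1-C/n^2$.

\emph{Changes of status.}
Suppose that $j\in V_i(t_1)$ and $j\notin V_i(t_2)$.
Then $e_j(t_2)\in\mathrm{int}\,I_k$ for some $k$.
Move from $t_2$ towards $t_1$, and let $t_*$ be the first point at which $e_j$ equals an endpoint $\kappa$ of $I_k$.
By \eqref{eq:freeze2} and continuity, $\rho_{jk}(t_*)=\kappa$.
On $A$ this implies $\dist(\kappa,J_{jk})\le\varepsilon$, so $j\in N_i$.
Thus, on $A$, membership of any $j\notin N_i$ in $V_i(t)$ does not depend on $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:size}]
We keep the notation of the previous proof.

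\emph{Total motion.}
Let $O_j=\max_Te_j-\min_Te_j$.
By the Cauchy--Schwarz inequality and $\|w_i'(t)\|\le\|x_i\|/\lambda$,
\[
\sum_{j\ne i}O_j^2\le2L\int_T\sum_{j\ne i}\ip{x_j}{w_i'(t)}^2\,dt
\le\frac{4L^2}{\lambda^2}\|X\|^2\|x_i\|^2 .
\]
The right side has bounded expectation by Lemma~\ref{lm:norms}.
The $O_j$, $j\ne i$, are identically distributed, so $\EE O_j^2\le C/n$.

\emph{Overlap with a linear piece.}
On the event $A$ of \eqref{eq:A}, the interval $\rho_{jk}(T)$ contains $J_{jk}$ shortened by $\varepsilon$ at each end.
By \eqref{eq:freeze1}, $e_j(T)\supseteq\rho_{jk}(T)\cap I_k$.
So $|J_{jk}\cap I_k|\le O_j+2\varepsilon$ on $A$.
In all cases $|J_{jk}|\le2LR^2/\lambda$. Therefore
\begin{align}\label{eq:overlap}
\EE|J_{jk}\cap I_k|^2\le C\varepsilon^2 .
\end{align}

\emph{Probability of reaching a kink.}
Fix $j$, $k$ and a finite endpoint $\kappa$ of $I_k$.
We treat a left endpoint; a right endpoint is handled by reflection.
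Let $d$ be the minimum of $1$ and the gaps between consecutive kinks. Then $[\kappa,\kappa+d]\subseteq I_k$. Put
\[
\Delta=\max_Tg_{jk}-\min_Tg_{jk},\qquad U=Z_j+\max_Tg_{jk}-\kappa ,
\]
so that $J_{jk}=[\kappa+U-\Delta,\ \kappa+U]$.

If $0\le U\le d$, then $|J_{jk}\cap I_k|=\min\{U,\Delta\}$.
If $d\le U\le\Delta$, then $|J_{jk}\cap I_k|\ge d$.
Hence $|J_{jk}\cap I_k|\ge\psi(U)$, with $\psi$ as in Lemma~\ref{lm:density}.
By \eqref{eq:overlap}, the variable $H=\EE[\psi(U)^2\mid\cD^{-ij}]$ satisfies $\EE H\le C\varepsilon^2$.

Condition on $\cD^{-ij}$. This fixes $g_{jk}$, $\Delta$ and $W_{ij}(0)$.
If $W_{ij}(0)\in\cW$, then $U$ has a density as in Assumption~\ref{as:dens}.
The condition $\dist(\kappa,J_{jk})\le\varepsilon$ is equivalent to $U\in[-\varepsilon,\Delta+\varepsilon]$.
By Lemma~\ref{lm:density}, its conditional probability is at most $2K\varepsilon+CH^\beta$, where $\beta=1/2$ under the strong form and $\beta=1/3$ otherwise.
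Jensen's inequality gives
\[
\PP\bigl(\dist(\kappa,J_{jk})\le\varepsilon\bigr)
\le\frac Kn+2K\varepsilon+C\varepsilon^{2\beta}\le C\delta_n .
\]
Summing over $j$ and the $2m$ pairs $(k,\kappa)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $E_0\subseteq E_1$ be the spans of the $x_j$ with $j$ in $V_i(0)\setminus N_i$ and in $V_i(0)\cup N_i$, respectively.
Let $P$ be the orthogonal projector onto $E_1\cap E_0^\perp$.
It is determined by $\cD^{-i}$ and has rank at most $|N_i|$.

On the event of Theorem~\ref{th:safe}, for all $t\in T$,
\[
\dist(x_i,E_1)^2\le\|\Pi_i(t)x_i\|^2\le\dist(x_i,E_0)^2=\dist(x_i,E_1)^2+\|Px_i\|^2 .
\]
Then \eqref{eq:exact} gives $|\tilde r_i-r_i^{\loo}|\le(L/\lambda)\|Px_i\|^2$.

Condition on $\cD^{-i}$.
Lemma~\ref{lm:norms}(a), applied to an orthonormal basis of the range of $P$, gives $\EE[\|Px_i\|^2\mid\cD^{-i}]\le C|N_i|/n$.
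The function $v\mapsto\|Pv\|$ is $1$-Lipschitz.
By Assumption~\ref{as:conc}, $\|Px_i\|^2\le C(|N_i|+\log n)/n$ with conditional probability at least $1-2/n^2$.
This proves the first claim.

By \eqref{eq:exact}, we always have $|\tilde r_i-r_i^{\loo}|\le L\|x_i\|^2/\lambda$.
By the Cauchy--Schwarz inequality, the exceptional event contributes at most $C/n$ to the expectation.
Theorem~\ref{th:size} gives $\EE B_i\le C\delta_n$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:risk}]
\emph{ALO and LOO.}
For Lipschitz $\varphi$, apply Theorem~\ref{th:main} to each term.

Let $\varphi$ be the indicator of a half-line with endpoint $s$.
On the event of Theorem~\ref{th:main}, $\varphi(\tilde r_i)\ne\varphi(r_i^{\loo})$ implies $|r_i^{\loo}-s|\le B_i$.
Given $\cD^{-i}$, the number $B_i$ is fixed, and $r_i^{\loo}$ has a density at most $K$ if $w^{-i}\in\cW$.
Hence
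\[
\PP\bigl(\varphi(\tilde r_i)\ne\varphi(r_i^{\loo})\bigr)\le2K\,\EE B_i+C/n\le C\delta_n .
\]

\emph{LOO and test error.}
Since $\varepsilon\le C\delta_n$, it remains to show that $\EE|\mathrm{LOO}_\varphi-\Err_\varphi(\hat w)|\le C\varepsilon$.
Write $w^{-ij}=W_{ij}(0)$. Lemma~\ref{lm:basic} gives
\begin{align}\label{eq:stab}
\|\hat w-w^{-i}\|\le L\|x_i\|/\lambda,\qquad
\|w^{-i}-w^{-ij}\|\le L\|x_j\|/\lambda .
\end{align}
For $j\ne i$, put
\[
\gamma_i=\varphi(r_i(w^{-i}))-\Err_\varphi(w^{-i}),\qquad
\gamma_{ij}=\varphi(r_i(w^{-ij}))-\Err_\varphi(w^{-ij}).
\]
Both have conditional mean zero given $\cD^{-i}$, and $\gamma_{ji}$ is determined by $\cD^{-i}$.
Thus $\EE\gamma_i\gamma_{ji}=\EE\gamma_{ij}\gamma_{ji}=0$, and by symmetry $\EE\gamma_j\gamma_{ij}=0$. Therefore
\begin{align}\label{eq:cov}
\EE\gamma_i\gamma_j=\EE(\gamma_i-\gamma_{ij})(\gamma_j-\gamma_{ji}).
\end{align}
It suffices to prove
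\begin{align}\label{eq:three}
\EE\gamma_i^2\le C,\qquad
|\EE\gamma_i\gamma_j|\le C\varepsilon^2,\qquad
\EE|\Err_\varphi(w^{-i})-\Err_\varphi(\hat w)|\le C\varepsilon .
\end{align}
Indeed, the first two bounds give $\EE(n^{-1}\sum_i\gamma_i)^2\le C\varepsilon^2$, and the third accounts for the rest of $\mathrm{LOO}_\varphi-\Err_\varphi(\hat w)$.

Let $\varphi$ be Lipschitz.
By \eqref{eq:kkt}, $\|w^{-i}\|\le L\sqrt n\|X\|/\lambda$. With Lemma~\ref{lm:norms} and $\EE b^2\le K^2$, this gives $\EE\gamma_i^2\le\EE(r_i^{\loo})^2\le C$.
By Lemma~\ref{lm:norms} and \eqref{eq:stab},
\[
\EE(\gamma_i-\gamma_{ij})^2\le\EE\ip{x_i}{w^{-i}-w^{-ij}}^2\le C/n .
\]
Also, $\Err_\varphi$ is $(C/\sqrt n)$-Lipschitz.
Together with \eqref{eq:stab} and \eqref{eq:cov}, these facts give \eqref{eq:three}.

Let $\varphi$ be an indicator. Then $|\gamma_i|,|\gamma_{ij}|\le1$.
If $w\in\cW$ and $\|w'-w\|\le LR/\lambda$, Lemma~\ref{lm:norms}(a) gives
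\begin{align}\label{eq:errlip}
|\Err_\varphi(w')-\Err_\varphi(w)|\le2K\varepsilon+n^{-2}\le C\varepsilon .
\end{align}
Except with probability $C/n$, we have $w^{-i}\in\cW$ and $\|x_i\|\le R$. So \eqref{eq:stab} and \eqref{eq:errlip} prove the third bound in \eqref{eq:three}.

The vector $w^{-i}-w^{-ij}$ is independent of $x_i$.
Hence, except with probability $C/n$, we have $w^{-ij}\in\cW$, $\|x_j\|\le R$ and $|\ip{x_i}{w^{-i}-w^{-ij}}|\le\varepsilon$.
On that event, \eqref{eq:errlip} gives
\[
|\gamma_i-\gamma_{ij}|\le\mathbf 1\{|r_i(w^{-ij})-s|\le\varepsilon\}+C\varepsilon .
\]
The same holds with $i$ and $j$ exchanged.
Given $\cD^{-ij}$ with $w^{-ij}\in\cW$, the two indicators are independent, and each has mean at most $2K\varepsilon$.
So \eqref{eq:cov} gives $|\EE\gamma_i\gamma_j|\le C\varepsilon^2+C/n\le C\varepsilon^2$.
\end{proof}

\section{Verification of the assumptions for the SVM}\label{sec:verify}

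\begin{proof}[Proof of Proposition~\ref{pr:svm}]
Take $\cW=\{w:\|w\|\ge c_1\sqrt n\}$, with $c_1>0$ chosen below.
For $w\in\cW$, the density of $\ip xw-1$ is at most $K/c_1$. Under the additional hypothesis it is $(K/c_1^2)$-Lipschitz.
It remains to check part (ii) of Assumption~\ref{as:dens}, for which we may assume $n\ge C$.

Let $w$ be trained on the first $n'\in\{n-1,n-2\}$ instances.
By \eqref{eq:kkt}, $\lambda w=\sum_{j\le n'}\beta_jx_j$, where $\beta_j\in[0,1]$ and $\beta_j=1$ whenever $\ip{x_j}{w}<1$.
Thus $0\le1-\beta_j\le|\ip{x_j}{w}|$ for every $j$, and
\[
Q:=\Bigl\|\sum_{j\le n'}x_j\Bigr\|
\le\lambda\|w\|+\Bigl\|\sum_{j\le n'}(1-\beta_j)x_j\Bigr\|
\le(\lambda+\|X\|^2)\|w\| .
\]
We have $\EE Q^2\ge n'\,\EE\|x\|^2\ge n'/K$.
The variable $Q$ is $1$-Lipschitz in each $x_j$, so the Efron--Stein inequality and Assumption~\ref{as:conc} give $\mathrm{Var}\,Q\le C$.
By Chebyshev's inequality, $Q\ge c\sqrt n$ except with probability $C/n$.
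By Lemma~\ref{lm:norms}(c) and Markov's inequality, $\|X\|\le C$ except with probability $e^{-2n}$.
Hence $\|w\|\ge c_1\sqrt n$ except with probability $C/n$, for a suitable $c_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:gauss}]
We check the hypotheses of Proposition~\ref{pr:svm}, with a larger constant in place of $K$.
In (a), $x=yz\sim N(\mu/\sqrt n,\Sigma/n)$. The hypotheses follow from Gaussian concentration and the bounds on $\mu$, $\Sigma$ and $p/n$.

In (b) and (c), the law of $x$ has density $\omega(v)=\eta(v)+1-\eta(-v)\le2$ with respect to the law of $z$.
So a $1$-Lipschitz $f$ satisfies
\[
\PP(|f(x)-\EE f(z)|\ge s)\le4e^{-ns^2/(2K)}.
\]
Integrating gives $|\EE f(x)-\EE f(z)|\le C/\sqrt n$, and concentration about $\EE f(x)$ follows.
Taking $f$ linear gives $\|\EE x\|\le C/\sqrt n$.
Moreover, $\EE\|x\|^2=\mathrm{tr}\,\Sigma/n\in[K^{-2},K^2]$.

Fix a unit vector $u$, and let $\phi_u$ be the density of $N(0,u^\top\Sigma u)$.
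Write $z=\sqrt n\ip zu\,v+z^\perp$, where $v=\Sigma u/(\sqrt n\,u^\top\Sigma u)$. Then $z^\perp$ is independent of $\ip zu$.
The density of $\sqrt n\ip xu$ at $s$ equals
\[
\phi_u(s)\,\EE\,\omega(sv+z^\perp),
\]
which is at most $2\phi_u(s)\le C$. This proves (c).

In (b), $\omega$ is $2K\sqrt n$-Lipschitz and $\|v\|\le K^2/\sqrt n$.
Both factors of the density are then bounded and $C$-Lipschitz in $s$, so the strong form holds.
\end{proof}

\end{document}
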